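\documentclass[paper=a4,DIV=13,captions=tableabove]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate,booktabs}
\usepackage{hyperref}

\renewenvironment{abstract}{\minisec{Abstract}}{\par\vspace{.1in}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\lh}{\abs{\ln h}}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Qad}{Q_{\text{ad}}}
\newcommand{\eps}{\varepsilon}
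\DeclareMathOperator{\osc}{osc}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Sharp Error Estimates for Planar Pointwise Tracking Problems with Linear and Higher Order
Finite Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study the control of the Poisson equation on a planar polygon, with finite control bounds and
  finitely many point values of the state in the objective. We use Lagrange elements of degree $k$
  on triangulations that satisfy the maximum angle condition and give the usual energy norm rates
  for the Poisson equation. Quasi-uniformity, shape regularity, and refinement at the tracking
  points are not required. For $k=1$, we prove that the $L^2$ error of the control is
  $\mathcal O(h^2\lh)$, both for variational discretization and for post-processed cellwise constant
  controls, with no hypothesis on the active set. The previous bound was $\mathcal O(h^2\lh^2)$, and
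  an example shows that the remaining logarithm is necessary. For $k\ge2$ and almost every vector of
  target values, variational discretization converges with the optimal order $h^{k+1}$. For the
  remaining targets, we obtain every order below three.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This article is concerned with the order of convergence of finite element methods for the following
pointwise tracking problem:
\begin{subequations}\label{eq:problem}
  \begin{equation}
    \text{Minimize }\;\frac12\sum_{i\in I}(u(x_i)-\xi_i)^2+\frac\alpha2\norm{q}_{L^2(\Om)}^2
  \end{equation}
  subject to
  \begin{equation}\label{eq:state}
    -\Delta u=q\quad\text{in }\Om,\qquad u=0\quad\text{on }\partial\Om,
  \end{equation}
  and
  \begin{equation}\label{eq:bounds}
    a\le q\le b\quad\text{a.e.\ in }\Om.
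  \end{equation}
\end{subequations}
The domain $\Om\subset\R^2$ is a bounded Lipschitz polygon, which need not be convex. The points
$x_i\in\Om$, $i\in I=\{1,\dots,N\}$, are distinct, the target is $\xi\in\R^N$, and we assume
$\alpha>0$ and $-\infty<a<b<\infty$.

Two singularities affect the discretization of~\eqref{eq:problem}. The adjoint state has poles at the
points $x_i$, and the optimal control $\bar q$ has kinks where a bound becomes active. In the plane,
error estimates of essentially first order were obtained in~\cite{CGY,BDE,AOS}. Behringer, Meidner,
and Vexler~\cite{BMV} observed that, near a pole, the continuous and the discrete control both sit at
the same bound. For linear elements on quasi-uniform meshes of convex polygons, they derived from this
the rate $h^2\lh^2$ for variational discretization \cite[Theorem~7.5]{BMV}. Under a hypothesis on the
boundary of the active set, they obtained the same rate for post-processed cellwise constant controls
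\cite[Theorem~7.12]{BMV}. The analysis has since been carried over to semilinear equations~\cite{AFO}
and to bilinear controls~\cite{OQS}. The recent paper~\cite{OQS} again uses convex domains and
quasi-uniform meshes, and its planar rate for variational discretization is again $h^2\lh^2$. We know
of no better published rate for~\eqref{eq:problem}.

We determine the correct power of the logarithm, and we show that for almost every target the two
singularities put no limit on the order that elements of higher degree can reach.
Table~\ref{tab:rates} lists the rates.

\begin{table}[htb]
  \centering
  \caption{Bounds for the $L^2(\Om)$ error of the control in two dimensions. The results of this
  paper hold under Assumption~\ref{ass:mesh}.}\label{tab:rates}
  \begin{tabular}{llccc}
    \toprule
    & & variational & cellwise constant & post processing\\
    \midrule
    \cite{BMV} & $k=1$ & $h^2\lh^2$ & $h\lh$ & $h^2\lh^2$\\
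    \midrule
    This paper & $k=1$, every $\xi$ & $h^2\lh$ & $h$ & $h^2\lh$\\
    & $k\ge2$, almost every $\xi$ & $h^{k+1}$ & $h$ & $h^2\lh$\\
    & $k\ge2$, every $\xi$ & $C(\eps)h^{3-\eps}$ & $h$ & $h^2\lh$\\
    \bottomrule
  \end{tabular}
\end{table}

The state is discretized by Lagrange elements of degree $k\ge1$ on triangles of diameter at most $h$.
Our Assumption~\ref{ass:mesh} asks that all angles stay away from $\pi$ and that the Poisson equation
is approximated with the usual rates in the energy norm. For $k=1$ on a convex polygon, and for every
$k$ on a rectangle, the angle condition implies the second requirement. On other polygons, it is met
by the standard grading towards the corners. Cells may be arbitrarily small or thin, also at the
points $x_i$. Under this assumption, we obtain the following results.

\begin{itemize}
  \item\emph{Variational discretization:} For the scheme of Hinze~\cite{Hin}, the error is
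    $\mathcal O(h^2\lh)$ if $k=1$. If $k\ge2$, it is $\mathcal O(h^{k+1})$ provided that $\bar q$ is
    smooth near each $x_i$. This holds for almost every $\xi$, and for every $\xi$ if $N=1$. Without
    this condition, we get $\mathcal O(h^{3-\eps})$. See Theorem~\ref{thm:var}.
  \item\emph{Cellwise constant controls and post processing:} The error is $\mathcal O(h)$, and the
    projection step of Meyer and R\"osch~\cite{MR} reduces it to $\mathcal O(h^2\lh)$. No hypothesis
    on the active set is needed. See Theorem~\ref{thm:const}. For the bilinear problem on
    quasi-uniform meshes, the first of these two rates is contained in~\cite{OQS}.
  \item\emph{Lower bounds:} For $k=1$, both second order schemes have an error of at least $ch^2\lh$
    in an example on a uniformly refined square, see Theorem~\ref{thm:log}. For meshes that are
    quasi-uniform in the interior, the exponent $k+1$ is optimal as soon as the adjoint state is
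    nonzero and the bounds are inactive somewhere, see Theorem~\ref{thm:order}.
\end{itemize}

We keep the idea of~\cite{BMV} that the control bounds hide the poles. The two main tools used there
are the interior estimates of Schatz and Wahlbin~\cite{SW} and the bounds of Leykekhman and
Pruitt~\cite{LP} for the discrete Green's function. Both rest on inverse inequalities that fail on our
meshes, so we prove substitutes. The starting point is that, in the plane, the Dirichlet energy of a
function controls its increment along any segment on which it is a polynomial, however short the
segment is. This leads to a Harnack type inequality in which the mesh size does not appear. The
argument is two-dimensional, and we make no claim about three dimensions. The constants in the error
estimates depend on the data, in particular on $\alpha$ and $\xi$, and all integrals in the discrete
problems are taken to be exact.

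Sections~\ref{sec:cont} and~\ref{sec:disc} set up the continuous and the discrete problem.
Section~\ref{sec:green} contains the Harnack type inequality, which is used in Section~\ref{sec:aux}
to estimate the errors of the Green's function and of point values. The upper bounds for the control
are proved in Section~\ref{sec:error} and the lower bounds in Section~\ref{sec:lower}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Continuous Problem}\label{sec:cont}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and the norm of $L^2(\Om)$, and
$\norm{\cdot}_D$ for the norm of $L^2(D)$. The open disc of radius $r$ about $x$ is $B_r(x)$. If
$s=j+\beta$ with an integer $j$ and $0<\beta\le1$, then $W^{s,\infty}$ stands for the H\"older space
$C^{j,\beta}$, with seminorm $\abs{\cdot}_{W^{s,\infty}}$. We set $P(t)=\min(b,\max(a,t))$ and let
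$\Qad$ be the set of $q\in L^2(\Om)$ satisfying~\eqref{eq:bounds}.

For $q\in L^2(\Om)$, let $Sq\in H^1_0(\Om)$ be the weak solution of~\eqref{eq:state}. Since all
interior angles of $\Om$ are smaller than $2\pi$, \cite[Theorem~4.4.3.7]{Gr} gives
\begin{equation}\label{eq:W2p}
  Sq\in W^{2,4/3}(\Om)\hookrightarrow C(\bar\Om).
\end{equation}
The Green's function of $\Om$ is $G(x,x')=\frac1{2\pi}\ln\frac1{\abs{x-x'}}+H(x,x')$, where
$H(\cdot,x')\in H^1(\Om)$ is harmonic and $H$ is smooth in $\Om\times\Om$. For $x_0\in\Om$, the
function $g=G(\cdot,x_0)$ satisfies
\begin{equation}\label{eq:g}
  (q,g)=Sq(x_0)\qquad\text{and}\qquad(\nabla g,\nabla\phi)=\phi(x_0)
\end{equation}
for all $q\in L^2(\Om)$ and all $\phi\in H^1_0(\Om)$ that are Lipschitz continuous near $x_0$. We put
$z_i=G(\cdot,x_i)$.

Problem~\eqref{eq:problem} is strongly convex in $q$ and has a unique solution $\bar q\in\Qad$ with
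state $\bar u=S\bar q$. The usual optimality condition, cf.~\cite[Section~2]{BMV}
and~\cite[Chapter~2]{Tr}, reads
\begin{equation}\label{eq:opt}
  \bar q=P(y),\qquad y=-\frac1\alpha\sum_{i\in I}\mu_iz_i,\qquad \mu_i=\bar u(x_i)-\xi_i.
\end{equation}
Thus $-\alpha y$ is the adjoint state. As in~\cite{BMV}, let $L=\{i\in I:\mu_i=0\}$. We call the
target $\xi$ \emph{regular} if $\bar q$ is of class $C^\infty$ in a neighborhood of each $x_i$.

\begin{lemma}\label{lem:reg}
  \begin{enumerate}[(i)]
    \item Near each $x_i$, the state $\bar u$ belongs to $W^{s,\infty}$ for all $s<3$. If $\xi$ is
      regular, then $\bar u$ is of class $C^\infty$ near each $x_i$.
    \item If $L=\emptyset$ or $N=1$, then $\xi$ is regular. When all other data are fixed, almost
      every $\xi\in\R^N$ is regular.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The function $y$ is harmonic away from the points $x_i$ with $i\in I\setminus L$, and it tends to
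  $+\infty$ or $-\infty$ at each of these points. Hence $\bar q$ is constant near these points and
  locally Lipschitz continuous in $\Om$. Interior Schauder regularity~\cite[Chapters~4 and~6]{GT}
  gives~(i).

  The same observation shows that $\xi$ is regular if $L=\emptyset$. If $L=I$, then $y=0$ and
  $\bar q$ is constant, which settles the case $N=1$. Finally, \eqref{eq:opt} gives $\xi=\Xi(\mu)$ for
  the Lipschitz map $\Xi\colon\R^N\to\R^N$ defined by
  \[
    \Xi(m)_i=\Bigl(P\Bigl(-\frac1\alpha\sum_{j\in I}m_jz_j\Bigr),z_i\Bigr)-m_i.
  \]
  The targets with $L\ne\emptyset$ lie in the image of the coordinate hyperplanes under $\Xi$, which
  is a null set.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discrete Problem}\label{sec:disc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\{\Th\}$, with $0<h\le\frac12$, be a family of conforming partitions of $\bar\Om$ into closed
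triangles. For a fixed degree $k\ge1$, let
\[
  V_h=\{v_h\in C(\bar\Om): v_h|_K\in\PP_k\text{ for all }K\in\Th,\ v_h|_{\partial\Om}=0\}.
\]
The discrete state $S_hq\in V_h$ is defined by $(\nabla S_hq,\nabla\phi_h)=(q,\phi_h)$ for all
$\phi_h\in V_h$. The following assumption is in force for the rest of the paper.

\begin{assumption}\label{ass:mesh}
  The following conditions hold with constants $\gamma<\pi$, $c_0$, and $c(f)$ independent of $h$.
  \begin{enumerate}[(i)]
    \item Every cell has diameter at most $h$ and angles at most $\gamma$.
    \item $\norm{\nabla(S-S_h)f}\le c_0h\norm{f}$ for all $f\in L^2(\Om)$.
    \item $\norm{\nabla(S-S_h)f}\le c(f)h^k$ for all $f\in C_c^\infty(\Om)$.
  \end{enumerate}
\end{assumption}

\begin{remark}
  For $k=1$, condition~(iii) is part of~(ii). On a convex polygon, (ii) follows from~(i) by $H^2$
  regularity and the interpolation estimate of~\cite{BA}. On a rectangle, odd reflection shows that
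  $Sf\in C^\infty(\bar\Om)$ for $f\in C_c^\infty(\Om)$, so (iii) also follows from~(i), by
  Lemma~\ref{lem:interp} below. On an arbitrary polygon, the assumption is satisfied by meshes with
  $\mathcal O(h^{-2})$ cells that are suitably graded towards the corners, see~\cite{BKP,BNZ}.
\end{remark}

The letters $C$ and $c$ denote positive constants that depend on the meshes only through the
constants in Assumption~\ref{ass:mesh}. We abbreviate
\[
  \ell_h=\lh\quad\text{if }k=1,\qquad\qquad \ell_h=1\quad\text{if }k\ge2.
\]
By the Aubin--Nitsche argument, condition~(ii) implies
\begin{equation}\label{eq:AN}
  \norm{(S-S_h)f}\le c_0h\norm{\nabla(S-S_h)f}\qquad\forall f\in L^2(\Om).
\end{equation}
Let $\pi_h$ be the $L^2$ projection onto the cellwise constant functions. The affine map from the
reference triangle to a cell $K$ has a derivative of norm at most $Ch$. Hence, whatever the shape
of $K$,
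\begin{equation}\label{eq:poincare}
  \norm{v-\pi_hv}_{L^p(K)}\le Ch\norm{\nabla v}_{L^p(K)},\qquad p\in\{1,2,\infty\}.
\end{equation}

The discrete problem is~\eqref{eq:problem} with $u$ replaced by $S_hq$. In the \emph{variational
discretization}, $q$ ranges over $\Qad$, and we set $\Pi=\operatorname{id}$. In the \emph{cellwise
constant discretization}, $q$ ranges over the cellwise constant functions in $\Qad$, and we set
$\Pi=\pi_h$. Let $z_{h,i}\in V_h$ satisfy $(\nabla z_{h,i},\nabla\phi_h)=\phi_h(x_i)$ for all
$\phi_h\in V_h$, so that $S_hq(x_i)=(q,z_{h,i})$. In both cases, the unique discrete solution
$\bar q_h$ satisfies
\begin{equation}\label{eq:opth}
  \bar q_h=P(\Pi\bar y_h),\qquad \bar y_h=-\frac1\alpha\sum_{i\in I}\mu_{h,i}z_{h,i},\qquad
  \mu_{h,i}=(\bar q_h,z_{h,i})-\xi_i,
\end{equation}
cf.~\cite[Section~3]{BMV}. The \emph{post-processed control} is
\begin{equation}\label{eq:post}
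  \hat q_h=P(\bar y_h).
\end{equation}
For the variational discretization, it coincides with $\bar q_h$.

We next collect some properties of the Lagrange interpolation operator $i_h$ of degree $k$ with
equidistant nodes. Estimates of this kind under the maximum angle condition go back to~\cite{BA,Jam}.
By a \emph{cutoff function at scale $d$} we mean a smooth function $\omega\colon\R^2\to[0,1]$ with
$\abs{\nabla^j\omega}\le C_jd^{-j}$ for all $j$.

\begin{lemma}\label{lem:interp}
  Let $K\in\Th$ and $p\in\PP_k$.
  \begin{enumerate}[(i)]
    \item For $2\le s\le k+1$ and $v\in W^{s,\infty}(K)$,
      \[
        \norm{v-i_hv}_{L^\infty(K)}+h\norm{\nabla(v-i_hv)}_{L^\infty(K)}
        \le Ch^s\abs{v}_{W^{s,\infty}(K)}.
      \]
    \item There is $C_1=C_1(k,\gamma)\ge1$ such that, if $\Phi$ has Lipschitz constant $\lambda$ on
      the interval $p(K)$,
      \[
        \norm{\nabla i_h\Phi(p)}_K\le C_1\lambda\norm{\nabla p}_K.
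      \]
    \item For a cutoff function $\omega$ at scale $d$,
      \[
        \norm{\nabla(\omega p-i_h(\omega p))}_K\le C\frac hd\bigl(\norm{\nabla p}_K+d^{-1}\norm{p}_K\bigr).
      \]
  \end{enumerate}
\end{lemma}
\begin{proof}
  We first show that all Lipschitz functions $v$ satisfy
  \begin{equation}\label{eq:lip}
    \norm{\nabla i_hv}_{L^\infty(K)}\le C(k,\gamma)\norm{\nabla v}_{L^\infty(K)}.
  \end{equation}
  On the reference triangle, the nodes lie on $k+1$ horizontal lines. If the nodal values are constant
  on each line, the interpolant depends only on the second variable. Its first partial derivative is
  therefore a linear function of the horizontal differences of the nodal values, and it is bounded by
  $C(k)\norm{\partial_1v}_{L^\infty}$. The same holds in the vertical direction. Now map the two axes
  to the edges of $K$ that enclose its largest angle, and let $e_1,e_2$ be the unit directions of
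  these edges. We obtain
  $\norm{\partial_{e_j}i_hv}_{L^\infty(K)}\le C(k)\norm{\partial_{e_j}v}_{L^\infty(K)}$ for $j=1,2$.
  Since the angle between $e_1$ and $e_2$ lies in $[\pi/3,\gamma]$, this proves~\eqref{eq:lip}.

  For~(i), subtract a Taylor polynomial from $v$, apply~\eqref{eq:lip}, and use that $v-i_hv$ vanishes
  at a vertex. Assertion~(ii) follows from~\eqref{eq:lip} and the affine invariant inequality
  \begin{equation}\label{eq:equiv}
    \abs{K}^{1/2}\norm{\tilde p}_{L^\infty(K)}\le C(k)\norm{\tilde p}_K\qquad\forall\tilde p\in\PP_k.
  \end{equation}
  For~(iii), fix $x'\in K$ and set $v=\omega p-\omega(x')p-p(x')\nabla\omega(x')\cdot(x-x')$. Then
  $\omega p-i_h(\omega p)=v-i_hv$ and
  \[
    \nabla v=(\omega-\omega(x'))\nabla p+(p-p(x'))\nabla\omega+p(x')(\nabla\omega-\nabla\omega(x')).
  \]
  Thus $\abs{\nabla v}\le Ch(d^{-1}\norm{\nabla p}_{L^\infty(K)}+d^{-2}\norm{p}_{L^\infty(K)})$ on
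  $K$, and~\eqref{eq:lip} and~\eqref{eq:equiv} give the claim.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Scale Invariant Estimates for the Discrete Green's Function}\label{sec:green}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this and the next section, we fix $x_0\in\Om$, write $B_d=B_d(x_0)$, and let $g_h\in V_h$ solve
\begin{equation}\label{eq:gh}
  (\nabla g_h,\nabla\phi_h)=\phi_h(x_0)\qquad\forall\phi_h\in V_h.
\end{equation}
We extend $g_h$ by zero to $\R^2$. All constants in the present section depend only on $k$ and
$\gamma$.

We adapt classical devices from elliptic theory: testing with bounded functions of the
solution~\cite{Sta,BG}, hole filling~\cite{Wid}, and the Courant--Lebesgue choice of a good circle. For
quasi-uniform meshes, a weak discrete maximum principle is due to Schatz~\cite{Sch}, and a discrete
Harnack inequality for linear elements is due to Leykekhman and Pruitt~\cite{LP}.

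\begin{lemma}\label{lem:segment}
  Let $v\colon\R^2\to\R$ be Lipschitz continuous. If $v$ is a polynomial of degree at most $k$ on the
  segment from $x'$ to $x''$, then
  \[
    \abs{v(x')-v(x'')}\le C_2\norm{\nabla v}_{\R^2}.
  \]
\end{lemma}
\begin{proof}
  Both sides are invariant under similarity transformations. We may therefore assume that the segment
  is a side $\Gamma$ of the unit square $Q$. Let $m$ be the mean of $v$ on $Q$. Norm equivalence for
  polynomials, the trace theorem, and Poincar\'e's inequality give
  $\abs{v(x')-v(x'')}\le C\norm{v-m}_{L^2(\Gamma)}\le C\norm{\nabla v}_Q$.
\end{proof}

\begin{lemma}\label{lem:strip}
  There is $\delta_0=\delta_0(k,\gamma)$ such that $\osc_Kg_h\le\delta_0$ for all $K\in\Th$. Moreover,
  \begin{equation}\label{eq:strip}
    \int_{\{\abs{g_h-t}\le T\}}\abs{\nabla g_h}^2\,dx\le C(1+T)\qquad\forall t\in\R,\ T\ge0.
  \end{equation}
\end{lemma}
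\begin{proof}
  Let $\delta=\max_K\osc_Kg_h$. If $\delta=0$, then $g_h=0$, so we assume $\delta>0$. For $t\in\R$ and
  $\Lambda\ge2C_1\delta$, set
  \[
    \Phi(\sigma)=\int_0^\sigma\exp(-\abs{\sigma'-t}/\Lambda)\,d\sigma',\qquad \phi_h=i_h\Phi(g_h).
  \]
  Since $\Phi(0)=0$ and $\abs{\Phi}\le2\Lambda$, we have $\phi_h\in V_h$ and
  $\abs{\phi_h}\le C\Lambda$.

  Let $\beta_K$ be the maximum of $\Phi'$ on the interval $g_h(K)$. On this interval,
  \[
    0\le\beta_K-\Phi'\le(1-\exp(-\delta/\Lambda))\beta_K\le\frac{\beta_K}{2C_1}.
  \]
  Lemma~\ref{lem:interp}(ii), applied to $\sigma\mapsto\Phi(\sigma)-\beta_K\sigma$, gives
  $\norm{\nabla(\phi_h-\beta_Kg_h)}_K\le\frac12\beta_K\norm{\nabla g_h}_K$. Consequently,
  \[
    \int_K\nabla g_h\cdot\nabla\phi_h\,dx\ge\frac{\beta_K}2\norm{\nabla g_h}_K^2
    \ge\frac12\int_K\Phi'(g_h)\abs{\nabla g_h}^2\,dx.
  \]
  We sum over $K$ and use~\eqref{eq:gh} to obtain
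  \begin{equation}\label{eq:strip0}
    \int_{\{\abs{g_h-t}\le\Lambda\}}\abs{\nabla g_h}^2\,dx\le C\phi_h(x_0)\le C\Lambda.
  \end{equation}

  Now take a cell $K$ with $\osc_Kg_h=\delta$, and let $t=\min_Kg_h$ and $\Lambda=2C_1\delta$. The
  function $v=\min(t+\delta,\max(t,g_h))$ equals $g_h$ on $K$. We apply Lemma~\ref{lem:segment} to a
  segment joining a minimum point and a maximum point of $g_h$ in $K$. Together
  with~\eqref{eq:strip0}, this yields $\delta^2\le C_2^2\norm{\nabla v}_{\R^2}^2\le C\delta$. Hence
  $\delta\le\delta_0$. The choice $\Lambda=2C_1\delta_0+T$ in~\eqref{eq:strip0} then
  gives~\eqref{eq:strip}.
\end{proof}

\begin{lemma}\label{lem:max}
  Let $U\subset\Om\setminus\{x_0\}$ be open and nonempty, and let $v=g_h$ or $v=-g_h$. Then
  \[
    \max_{\bar U}v\le\max_{\partial U}v+C.
  \]
\end{lemma}
\begin{proof}
  Let $t\ge t_0:=\max_{\partial U}v+\delta_0$. By Lemma~\ref{lem:strip}, $v\le t$ on every cell that
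  meets $\partial U$. Any other cell is either contained in $U$ or disjoint from it. Define
  \[
    E(t)=\sum_{K\subset U,\ \max_Kv>t}\norm{\nabla v}_K^2,\qquad
    F(t)=\sum_{K\subset U,\ \min_Kv>t}\norm{\nabla v}_K^2.
  \]
  We call a cell \emph{cut} if it is counted in $E(t)$ but not in $F(t)$.

  Let $\phi_h\in V_h$ take the values $(v-t)^+$ at the nodes in $U$ and zero at all other nodes. It
  vanishes on every cell not contained in $U$. In particular $\phi_h(x_0)=0$, and so
  $(\nabla v,\nabla\phi_h)=0$. We have $\nabla\phi_h=\nabla v$ on the cells counted in $F(t)$, and
  $\norm{\nabla\phi_h}_K\le C_1\norm{\nabla v}_K$ on the cut cells by Lemma~\ref{lem:interp}(ii). On
  all other cells, $\phi_h=0$. It follows that $F(t)\le C_1(E(t)-F(t))$. The cut cells lie in
  $\{\abs{v-t}\le\delta_0\}$, so~\eqref{eq:strip} bounds $E(t)-F(t)$ by a constant. Thus
  \begin{equation}\label{eq:hole}
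    E(t)\le C,\qquad F(t)\le\theta E(t)\quad\text{with }\theta=\frac{C_1}{1+C_1}<1.
  \end{equation}

  Let $v_t=(v-t)^+$ on $U$ and $v_t=0$ elsewhere. This function is Lipschitz continuous, and
  $\norm{\nabla v_t}_{\R^2}^2\le E(t)$. A cut cell $K$ contains a segment on which $v\ge t$ and whose
  end points carry the values $t$ and $\max_Kv$. Lemma~\ref{lem:segment} for $v_t$ therefore gives
  \[
    \max_Kv\le t+C_2E(t)^{1/2}\qquad\text{for every cut cell }K.
  \]
  Define $t_{j+1}=t_j+C_2E(t_j)^{1/2}$ for $j\ge0$. By the last inequality, every cell counted in
  $E(t_{j+1})$ is counted in $F(t_j)$. Hence $E(t_j)\le C\theta^j$ by~\eqref{eq:hole}. The levels
  $t_j$ increase to a limit $t_\infty\le t_0+C$, and $E(t_\infty)=0$ because $E$ is nonincreasing.
  Thus $v_{t_\infty}=0$, which is the claim.
\end{proof}

\begin{prop}\label{prop:harnack}
  We have $g_h\ge-C$ in $\Om$. For every $d>0$ with $\bar B_{2d}\subset\Om$,
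  \begin{gather}
    \max_{\bar\Om\setminus B_{d/2}}g_h\le\min_{\bar B_d}g_h+C,\label{eq:harnack}\\
    \norm{\nabla g_h}_{B_d\setminus B_{d/2}}\le C,\qquad\norm{\nabla g_h}_{L^1(B_d)}\le Cd.
    \label{eq:annulus}
  \end{gather}
\end{prop}
\begin{proof}
  Since $g_h(x_0)=\norm{\nabla g_h}^2\ge0$, Lemma~\ref{lem:max} with $U=\Om\setminus\{x_0\}$ gives
  $-C\le g_h\le g_h(x_0)+C$. Let $0<r\le2d$. We combine these two bounds with Lemma~\ref{lem:max} for
  $U=\Om\setminus\bar B_r$ and $U=B_r\setminus\{x_0\}$, respectively, and get
  \begin{equation}\label{eq:circles}
    \max_{\bar\Om\setminus B_r}g_h\le\max_{\partial B_r}g_h+C_3,\qquad
    \min_{\bar B_r}g_h\ge\min_{\partial B_r}g_h-C_3.
  \end{equation}

  Let $M$ and $m$ be the maximum and the minimum in~\eqref{eq:harnack}. We may assume that
  $T=M-m-2C_3$ is positive, and we set $v=\min(T,(g_h-m-C_3)^+)$. By~\eqref{eq:circles}, $v$ attains
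  the value $T$ on each circle $\partial B_r$ with $d/4<r<d/2$, and the value $0$ on each circle with
  $d<r<2d$. In polar coordinates, the Cauchy--Schwarz inequality gives
  \[
    \int_0^\infty(\osc_{\partial B_r}v)^2\,\frac{dr}r\le2\pi\norm{\nabla v}^2.
  \]
  So there are radii $r_1\in(d/4,d/2)$ and $r_2\in(d,2d)$ for which the oscillation of $v$ on the
  circle is at most $C\norm{\nabla v}$. Integration in the radial direction shows that the means of
  $v$ on these two circles differ by at most $(\frac1{2\pi}\ln8)^{1/2}\norm{\nabla v}$. Hence
  $T^2\le C\norm{\nabla v}^2\le C(1+T)$ by~\eqref{eq:strip}. This bounds $T$ and
  proves~\eqref{eq:harnack}.

  On $B_d\setminus B_{d/2}$, the values of $g_h$ lie in $[m,M]$. The first bound in~\eqref{eq:annulus}
  thus follows from~\eqref{eq:strip}. The second follows from the first by the Cauchy--Schwarz
  inequality on the annuli $B_{2^{-j}d}\setminus B_{2^{-j-1}d}$ and summation over $j\ge0$.
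\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Finite Element Error Analysis for the Green's Function and for Point Values}\label{sec:aux}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

On quasi-uniform meshes, error estimates away from a point source are classical~\cite{SW}, see
also~\cite{KW,GH}. We follow the pattern of local energy estimates and duality from~\cite{NS,SW}, with
Proposition~\ref{prop:harnack} in the place of inverse inequalities.

Fix $\rho>0$ with $\bar B_{20\rho}\subset\Om$, and set
\[
  g=G(\cdot,x_0),\qquad e=g-g_h,\qquad\EE(d)=\norm{\nabla e}_{\Om\setminus B_d},\qquad
  A_d=B_{10d}\setminus B_{7d}.
\]
From now on, constants may depend on $\Om$ and $x_0$. By~\eqref{eq:g} and~\eqref{eq:gh},
$(\nabla e,\nabla\phi_h)=0$ for all $\phi_h\in V_h$. Since $\abs{\nabla g}\le C\abs{x-x_0}^{-1}$ in
$B_{20\rho}$, the bounds~\eqref{eq:annulus} imply
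\begin{equation}\label{eq:apriori}
  \EE(d)\le\EE(10d)+C,\qquad\norm{\nabla e}_{L^1(B_{10d})}\le Cd\qquad\text{for }0<d\le\rho.
\end{equation}

\begin{lemma}\label{lem:rep}
  Let $h\le d\le\rho$, $2\le s\le k+1$, and $f\in L^2(\Om)$. Suppose that $Sf=w_1+w_2$, where
  $w_1\in W^{s,\infty}(\R^2)$ vanishes outside $B_{5d}$ and $w_2$ is constant on $B_{4d}$. Then
  \[
    \abs{(f,e)}=\abs{(Sf-S_hf)(x_0)}
    \le Ch^{s-1}\abs{w_1}_{W^{s,\infty}(\R^2)}\norm{\nabla e}_{L^1(B_{6d})}+Ch\norm{\Delta w_2}\,\EE(d).
  \]
\end{lemma}
\begin{proof}
  Let $m$ be the value of $w_2$ on $B_{4d}$, and let $v_h=S_h(-\Delta w_2)$. Take a cutoff function
  $\omega$ at scale $d$ with $\omega=0$ on $B_{2d}$ and $\omega=1$ outside $B_{3d}$. Then
  $\chi=m+i_h(\omega(v_h-m))$ belongs to $V_h$ and equals $w_2$ on $B_d$. Moreover,
  \[
    w_2-\chi=\omega(w_2-v_h)+\bigl[\omega(v_h-m)-i_h(\omega(v_h-m))\bigr].
  \]
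  The bracket vanishes except on cells contained in $B_{4d}$, and there $v_h-m=v_h-w_2$.
  Lemma~\ref{lem:interp}(iii), Assumption~\ref{ass:mesh}(ii), and~\eqref{eq:AN} yield
  \[
    \norm{\nabla(w_2-\chi)}\le C\bigl(\norm{\nabla(w_2-v_h)}+d^{-1}\norm{w_2-v_h}\bigr)
    \le Ch\norm{\Delta w_2}.
  \]
  By~\eqref{eq:g}, \eqref{eq:gh}, and Galerkin orthogonality,
  \[
    (f,e)=(Sf-S_hf)(x_0)=(\nabla Sf,\nabla e)
    =(\nabla(w_1-i_hw_1),\nabla e)+(\nabla(w_2-\chi),\nabla e).
  \]
  The function $w_1-i_hw_1$ vanishes outside $B_{6d}$, and Lemma~\ref{lem:interp}(i) completes the
  proof.
\end{proof}

\begin{prop}\label{prop:decay}
  For all sufficiently small $h$ and all $d\in[h,\rho]$,
  \[
    \EE(d)+d^{-1}\norm{e}_{A_d}\le C\Bigl(\frac hd\Bigr)^k,\qquad
    \norm{\nabla e}_{L^1(\Om)}\le Ch\ell_h.
  \]
\end{prop}
\begin{proof}
  We write $\tau=h/d\le1$. Except for $\omega_0$, all cutoff functions in this proof are at scale $d$.

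  \emph{Step 1: Duality.} Let $f$ vanish outside $A_d$, with $\norm{f}=1$, and let $w=Sf$. We have
  $\norm{f}_{L^1(\Om)}\le Cd$, and $\abs{\nabla_x^jG(x,x')}\le Cd^{-j}$ for $x\in B_{6d}$, $x'\in A_d$,
  and $1\le j\le k+1$. Hence $\abs{\nabla^jw}\le Cd^{1-j}$ on $B_{6d}$ for these $j$. Set
  $w_1=\omega(w-w(x_0))$ and $w_2=w-w_1$, where $\omega=1$ on $B_{4d}$ and $\omega=0$ outside $B_{5d}$.
  Then $\abs{\nabla^{k+1}w_1}\le Cd^{-k}$ and $\norm{\Delta w_2}\le C$. We apply Lemma~\ref{lem:rep}
  with $s=k+1$, use~\eqref{eq:apriori}, and take the supremum over $f$. This gives
  \begin{equation}\label{eq:dual}
    d^{-1}\norm{e}_{A_d}\le C\tau^k+C\tau\,\EE(d).
  \end{equation}

  \emph{Step 2: Approximation of $g$.} Fix $\omega_0\in C_c^\infty(B_{20\rho})$ with $\omega_0=1$ on
  $B_{10\rho}$. Then $(1-\omega_0)g=Sf_0$ for a fixed $f_0\in C_c^\infty(\Om)$, and
  $\abs{\nabla^{k+1}(\omega_0g)}\le C\abs{x-x_0}^{-k-1}$. Let $\omega_1=0$ on $B_{5d}$ and $\omega_1=1$
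  outside $B_{6d}$, and put $\chi=i_h(\omega_1\omega_0g)+S_hf_0\in V_h$. On each cell that meets
  $\Om\setminus B_{7d}$, we have $\omega_1=1$, and $\abs{x-x_0}$ varies by a bounded factor.
  Lemma~\ref{lem:interp}(i), Assumption~\ref{ass:mesh}(iii), and~\eqref{eq:AN} therefore give
  \begin{equation}\label{eq:chi}
    \norm{\nabla(g-\chi)}_{\Om\setminus B_{7d}}+d^{-1}\norm{g-\chi}_{A_d}\le C\tau^k.
  \end{equation}

  \emph{Step 3: Energy estimate.} Let $\zeta=\chi-g_h$, and now let $\omega=0$ on $B_{8d}$ and
  $\omega=1$ outside $B_{9d}$. Set
  \[
    X=\norm{\omega\nabla\zeta},\qquad Y=d^{-1}\norm{\zeta}_{A_d},\qquad Z=\norm{\nabla\zeta}_{A_d}.
  \]
  The function $\phi_h=i_h(\omega^2\zeta)\in V_h$ vanishes on $B_{7d}$. The difference
  $\psi=\omega^2\zeta-\phi_h$ vanishes except on cells contained in $A_d$, and
  $\norm{\nabla\psi}\le C\tau(Y+Z)$ by Lemma~\ref{lem:interp}(iii). In particular,
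  $\norm{\nabla\phi_h}\le C(X+Y+\tau Z)$. Galerkin orthogonality and~\eqref{eq:chi} yield
  \begin{align*}
    X^2&=(\nabla(\chi-g),\nabla\phi_h)+(\nabla\zeta,\nabla\psi)-2(\omega\nabla\zeta,\zeta\nabla\omega)\\
       &\le C\tau^k(X+Y+\tau Z)+C\tau Z(Y+Z)+CXY.
  \end{align*}
  By Young's inequality, $X\le C(\tau^k+Y+\tau^{1/2}Z)$. From~\eqref{eq:dual} and~\eqref{eq:chi}, we
  have $Y\le C\tau^k+C\tau\EE(d)$, $Z\le C\tau^k+\EE(d)$, and $\EE(10d)\le X+C\tau^k$. Altogether,
  \begin{equation}\label{eq:rec}
    \EE(10d)\le C_4\Bigl(\frac hd\Bigr)^k+C_4\Bigl(\frac hd\Bigr)^{1/2}\EE(d)
    \qquad\text{for }h\le d\le\rho.
  \end{equation}

  \emph{Step 4: Iteration.} Let $d_j=10^jh$ and $a_j=10^{jk}\EE(d_j)$. These numbers are finite. Fix
  $j_0\ge0$ with $C_410^{-j_0/2}\le\frac1210^{-k}$, and let $h$ be so small that $d_{j_0}\le\rho$.
  By~\eqref{eq:apriori} and~\eqref{eq:rec}, $\EE(d_{j_0})\le C+\frac12\EE(d_{j_0})$. Hence
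  $a_{j_0}\le C$, and~\eqref{eq:apriori} gives $a_j\le C$ for $0\le j\le j_0$. For $j\ge j_0$ with
  $d_j\le\rho$, inequality~\eqref{eq:rec} implies $a_{j+1}\le10^kC_4+\frac12a_j$. Thus $a_j\le C$
  whenever $d_j\le\rho$. Since $\EE$ is nonincreasing, $\EE(d)\le C(h/d)^k$ for $h\le d\le\rho$.
  Inserting this into~\eqref{eq:dual} proves the first assertion.

  For the second, \eqref{eq:apriori} and the Cauchy--Schwarz inequality give
  \[
    \norm{\nabla e}_{L^1(\Om)}\le Ch+C\sum_{j\ge0,\ d_j\le\rho}d_j\EE(d_j)+C\EE(\rho)
    \le Ch+Ch\sum_{j\ge0,\ d_j\le\rho}10^{j(1-k)}\le Ch\ell_h.\qedhere
  \]
\end{proof}

The next lemma shows that $g_h$ is large near its pole. For $k=1$ and quasi-uniform meshes, this was
proved in~\cite[Section~5]{BMV} on the basis of~\cite{LP}.

\begin{lemma}\label{lem:growth}
  For all sufficiently small $h$ and all $x\in\Om$,
  \[
    \frac1{2\pi}\ln\frac1{\abs{x-x_0}+h}-C\le g_h(x)\le C\bigl(1+\bigl|\ln\abs{x-x_0}\bigr|\bigr),
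  \]
  where the right-hand side is $+\infty$ at $x_0$. In particular, $\norm{g_h}\le C$.
\end{lemma}
\begin{proof}
  Let $h\le d\le\rho$. By Proposition~\ref{prop:decay}, there is a point $x'\in A_d$ with
  $\abs{e(x')}\le C$, and hence $\abs{g_h(x')-\frac1{2\pi}\ln\frac1d}\le C$. This point lies both in
  $\bar B_{10d}$ and in $\bar\Om\setminus B_{5d}$. Therefore~\eqref{eq:harnack}, with $10d$ in place
  of $d$, gives
  \[
    \min_{\bar B_{10d}}g_h\ge\frac1{2\pi}\ln\frac1d-C,\qquad
    \max_{\bar\Om\setminus B_{5d}}g_h\le\frac1{2\pi}\ln\frac1d+C.
  \]
  In $B_{10\rho}$, the lower bound follows with $d=\max(h,\abs{x-x_0}/10)$. Outside this disc, it
  follows from $g_h\ge-C$. For the upper bound, let $M(d)=\max_{\bar\Om\setminus B_d}g_h$. We have
  just shown $M(5\rho)\le C$, and~\eqref{eq:harnack} implies $M(d/2)\le M(d)+C$ for $0<d\le5\rho$.
  Iteration gives $M(d)\le C(1+\abs{\ln d})$.
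\end{proof}

\begin{lemma}\label{lem:point}
  Let $\bar B_r\subset\Om$ and $2\le s\le k+1$. There are $C$ and $h_0>0$ such that the following
  estimates hold for $h\le h_0$.
  \begin{enumerate}[(i)]
    \item For all $f\in L^2(\Om)$ with $Sf\in W^{s,\infty}(B_r)$,
      \[
        \abs{(Sf-S_hf)(x_0)}\le Ch^s\ell_h\norm{Sf}_{W^{s,\infty}(B_r)}+Ch^{k+1}\norm{f}.
      \]
    \item $\norm{g-g_h}_{\Om\setminus B_r}\le Ch^{k+1}\ell_h$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Fix $d=\min(\rho,r/6)$ and a cutoff function $\omega$ with $\omega=1$ on $B_{4d}$ and $\omega=0$
  outside $B_{5d}$. For $w_1=\omega Sf$ and $w_2=(1-\omega)Sf$, the product rule gives
  $\abs{w_1}_{W^{s,\infty}(\R^2)}\le C\norm{Sf}_{W^{s,\infty}(B_r)}$ and
  $\norm{\Delta w_2}\le C\norm{f}$. So~(i) follows from Lemma~\ref{lem:rep} and
  Proposition~\ref{prop:decay}.

  For~(ii), let $f=e$ outside $B_r$ and $f=0$ in $B_r$. Then $Sf$ is harmonic in $B_r$, and so
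  $\norm{Sf}_{W^{k+1,\infty}(B_{r/2})}\le C\norm{f}$. Part~(i) for $B_{r/2}$ yields
  $\norm{f}^2=(f,e)\le Ch^{k+1}\ell_h\norm{f}$.
\end{proof}

Away from $x_0$, Lemma~\ref{lem:point}(i) asks only for $f\in L^2$. This is the reason why kinks of
$\bar q$ away from the tracking points do not reduce the order.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Error Analysis for the Optimal Control}\label{sec:error}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We apply the previous results with $x_0=x_i$, that is, with $g=z_i$ and $g_h=z_{h,i}$. Constants may
now depend on all data of~\eqref{eq:problem}. Since $\bar q$, $\bar q_h$, and $\hat q_h$ belong to the
bounded set $\Qad$, it suffices to prove the theorems for small $h$. In all lemmas and proofs of this
section, $h$ is taken sufficiently small.

We combine the exact residuals $\mu_i$ with the discrete Green's functions and define
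\[
  y_h=-\frac1\alpha\sum_{i\in I}\mu_iz_{h,i},\qquad q_h^*=P(\Pi y_h).
\]
For $i\in I\setminus L$, let $c_i=a$ if $\mu_i>0$ and $c_i=b$ if $\mu_i<0$. The first lemma is a form
of the observation of~\cite{BMV} that the bounds remove the poles.

\begin{lemma}\label{lem:cut}
  There are $r>0$ and $\tilde y\in C^\infty(\Om)\cap H^1_0(\Om)\cap W^{2,1}(\Om)$, both independent of
  $h$, and functions $\tilde y_h\in L^2(\Om)$ with the following properties.
  \begin{enumerate}[(i)]
    \item The discs $\bar B_{3r}(x_i)$, $i\in I$, are disjoint and contained in $\Om$. For
      $i\in I\setminus L$, we have $P(\tilde y)=c_i$ on $B_{3r}(x_i)$.
    \item $\bar q=P(\tilde y)$, $P(y_h)=P(\tilde y_h)$, and $q_h^*=P(\Pi\tilde y_h)$.
    \item $\norm{\tilde y-\tilde y_h}\le C\eps_h$, where
      \begin{equation}\label{eq:eps}
        \eps_h:=\sum_{i\in I\setminus L}\norm{z_i-z_{h,i}}_{\Om\setminus B_r(x_i)}\le Ch^{k+1}\ell_h.
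      \end{equation}
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $r$ be small and $h\le r$. By Lemma~\ref{lem:growth}, both $z_i$ and $z_{h,i}$ are at least
  $\frac1{2\pi}\ln\frac1{4r}-C$ on $B_{3r}(x_i)$, while $\abs{z_j}+\abs{z_{h,j}}\le C$ there for
  $j\ne i$. These constants do not depend on $r$. We can therefore fix $r$ such that, on
  $B_{3r}(x_i)$,
  \[
    \max(y,y_h)\le a\quad\text{if }\mu_i>0,\qquad\qquad\min(y,y_h)\ge b\quad\text{if }\mu_i<0.
  \]
  Take cutoff functions $\omega_i$ with $\omega_i=1$ on $B_r(x_i)$ and $\omega_i=0$ outside
  $B_{2r}(x_i)$, and set
  \[
    \tilde y=y+\sum_{i\in I\setminus L}\omega_i(c_i-y),\qquad
    \tilde y_h=y_h+\sum_{i\in I\setminus L}\omega_i(c_i-y_h).
  \]
  On $B_{3r}(x_i)$, these functions satisfy the same inequalities as $y$ and $y_h$. Every cell on which
  $\tilde y_h$ differs from $y_h$ is contained in such a disc with $i\in I\setminus L$. This proves~(i)
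  and~(ii). The identity $\tilde y-\tilde y_h=(1-\sum_{i\in I\setminus L}\omega_i)(y-y_h)$ and
  Lemma~\ref{lem:point}(ii) give~(iii). Finally, $\tilde y\in H^1_0(\Om)$ is smooth in $\Om$ and
  harmonic near $\partial\Om$, so $\tilde y\in W^{2,1}(\Om)$ by~\eqref{eq:W2p}.
\end{proof}

We define the vectors $\nu,\sigma\in\R^N$ by
\begin{equation}\label{eq:sigma}
  \nu_i=\mu_{h,i}-\mu_i,\qquad\sigma_i=(q_h^*-\bar q,z_{h,i})+(S_h\bar q-S\bar q)(x_i).
\end{equation}

\begin{lemma}\label{lem:stab}
  For both discretizations, $c\abs{\sigma}\le\abs{\nu}\le\abs{\sigma}$, and
  \[
    \norm{\bar q_h-q_h^*}\le C\abs{\sigma},\qquad\norm{\bar q-\hat q_h}\le C(\eps_h+\abs{\sigma}).
  \]
\end{lemma}
\begin{proof}
  From~\eqref{eq:opt} and~\eqref{eq:opth}, we get
  \begin{equation}\label{eq:nu}
    \nu_i=(\bar q_h-q_h^*,z_{h,i})+\sigma_i,\qquad\sum_{i\in I}\nu_iz_{h,i}=-\alpha(\bar y_h-y_h).
  \end{equation}
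  The function $\bar q_h-q_h^*$ lies in the range of the orthogonal projection $\Pi$, and $P$ is
  nondecreasing. Therefore
  \[
    \abs{\nu}^2-\nu\cdot\sigma
    =-\alpha\bigl(P(\Pi\bar y_h)-P(\Pi y_h),\Pi\bar y_h-\Pi y_h\bigr)\le0,
  \]
  which gives $\abs{\nu}\le\abs{\sigma}$. Since $\norm{z_{h,i}}\le C$ and $P$ has Lipschitz constant
  one,
  \[
    \norm{\bar q_h-q_h^*}+\norm{\hat q_h-P(y_h)}\le2\norm{\bar y_h-y_h}\le C\abs{\nu}.
  \]
  With~\eqref{eq:nu}, this also shows $\abs{\sigma}\le C\abs{\nu}$. It remains to note that
  $\norm{\bar q-P(y_h)}\le C\eps_h$ by Lemma~\ref{lem:cut}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Variational Discretization}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{theorem}\label{thm:var}
  Let $\Om\subset\R^2$ be a bounded Lipschitz polygon, and let Assumption~\ref{ass:mesh} hold. Let
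  $\bar q$ solve~\eqref{eq:problem}, and let $\bar q_h$ solve its variational discretization with
  elements of degree $k$. Then the following estimates hold with constants independent of $h$.
  \begin{enumerate}[(i)]
    \item If $k=1$, then for every target $\xi$,
      \[
        \norm{\bar q-\bar q_h}_{L^2(\Om)}\le Ch^2\lh.
      \]
    \item If $k\ge2$, then for every regular target, and thus for almost every $\xi\in\R^N$,
      \[
        \norm{\bar q-\bar q_h}_{L^2(\Om)}\le Ch^{k+1}.
      \]
    \item If $k\ge2$, then for every target $\xi$ and every $\eps\in(0,1)$,
      \[
        \norm{\bar q-\bar q_h}_{L^2(\Om)}\le C(\eps)h^{3-\eps}.
      \]
  \end{enumerate}
\end{theorem}
\begin{proof}
  Let $s=2$, $s=k+1$, and $s=3-\eps$ in the three cases, respectively. By Lemma~\ref{lem:reg},
  $S\bar q\in W^{s,\infty}$ near each $x_i$. Hence Lemma~\ref{lem:point}(i) gives
  $\abs{(S_h\bar q-S\bar q)(x_i)}\le Ch^s\ell_h$. Since $\Pi=\operatorname{id}$,
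  Lemmas~\ref{lem:cut} and~\ref{lem:growth} give
  \begin{equation}\label{eq:consvar}
    \abs{(q_h^*-\bar q,z_{h,i})}\le\norm{\tilde y_h-\tilde y}\,\norm{z_{h,i}}\le C\eps_h.
  \end{equation}
  With~\eqref{eq:eps}, we obtain $\eps_h+\abs{\sigma}\le Ch^s\ell_h$. As $\hat q_h=\bar q_h$, the
  theorem follows from Lemma~\ref{lem:stab}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Cellwise Constant Controls and Post Processing}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In~\cite{MR,BMV}, the cells that contain a kink of $\bar q$ are assumed to have total area
$\mathcal O(h)$. The next lemma replaces this hypothesis. Its proof uses the fact, known from the work
of Savar\'e~\cite{Sav}, that truncation preserves a bound on the total variation of the gradient.

\begin{lemma}\label{lem:jensen}
  For all $v\in W^{2,1}(\Om)$,
  \[
    \norm{P(\pi_hv)-\pi_hP(v)}_{L^1(\Om)}\le Ch^2\norm{v}_{W^{2,1}(\Om)}.
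  \]
\end{lemma}
\begin{proof}
  By extension and density, it suffices to bound the left-hand side by
  $Ch^2\norm{\nabla^2v}_{L^1(\R^2)}$ for $v\in C_c^\infty(\R^2)$. Since $P(t)=a+(t-a)^+-(t-b)^+$, we
  only have to treat the positive part of $w=v-m$ for a constant $m$. With $w^-=(-w)^+$, we have on
  every cell
  \begin{equation}\label{eq:min}
    \norm{\pi_h(w^+)-(\pi_hw)^+}_{L^1(K)}=\min\Bigl(\int_Kw^+\,dx,\int_Kw^-\,dx\Bigr).
  \end{equation}

  Let $\Phi$ be smooth and convex, with $\Phi=0$ on $(-\infty,0]$ and $0\le\Phi'\le1$. Integration by
  parts gives
  \[
    \int_{\R^2}\Phi''(\pm w)\abs{\nabla v}^2\,dx=\mp\int_{\R^2}\Phi'(\pm w)\Delta v\,dx
    \le\norm{\Delta v}_{L^1(\R^2)}.
  \]
  As $\Phi''\ge0$, the chain rule yields
  $\norm{\nabla^2\Phi(\pm w)}_{L^1(\R^2)}\le C\norm{\nabla^2v}_{L^1(\R^2)}$.

  If a function $\psi$ vanishes on a subset of $K$ of measure at least $\abs{K}/2$, then
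  $\norm{\psi}_{L^1(K)}\le3\norm{\psi-\pi_h\psi}_{L^1(K)}\le Ch\norm{\nabla\psi}_{L^1(K)}$
  by~\eqref{eq:poincare}. For each cell, choose $s_K\in\{1,-1\}$ such that $s_Kw\le0$ on at least half
  of $K$. Both $\Phi(s_Kw)$ and its gradient vanish on this half. Applying the last inequality twice,
  we find
  \[
    \sum_{K\in\Th}\int_K\Phi(s_Kw)\,dx\le Ch^2\sum_{K\in\Th}\norm{\nabla^2\Phi(s_Kw)}_{L^1(K)}
    \le Ch^2\norm{\nabla^2v}_{L^1(\R^2)}.
  \]
  The constant does not depend on $\Phi$. We let $\Phi(t)$ tend uniformly to $t^+$ and
  use~\eqref{eq:min}.
\end{proof}

\begin{lemma}\label{lem:cons}
  For the cellwise constant discretization,
  \[
    \abs{(q_h^*-\bar q,z_{h,i})}\le
    \begin{cases}
      C(\eps_h+h^2)&\text{if }i\in I\setminus L,\\
      C(\eps_h+h^2\lh)&\text{if }i\in L.
    \end{cases}
  \]
\end{lemma}
\begin{proof}
  By Lemma~\ref{lem:cut}(ii), $q_h^*-\bar q=R_1+R_2+R_3$ with
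  \[
    R_1=P(\pi_h\tilde y_h)-P(\pi_h\tilde y),\qquad R_2=P(\pi_h\tilde y)-\pi_hP(\tilde y),\qquad
    R_3=\pi_h\bar q-\bar q.
  \]
  Lemma~\ref{lem:cut}(iii) gives $\abs{(R_1,z_{h,i})}\le C\eps_h$.

  By Lemma~\ref{lem:jensen}, $\norm{R_2}_{L^1(\Om)}\le Ch^2$. If $i\in I\setminus L$, then $R_2=0$ on
  $B_r(x_i)$ by Lemma~\ref{lem:cut}(i), and $\abs{z_{h,i}}\le C$ outside this disc by
  Lemma~\ref{lem:growth}. Hence $\abs{(R_2,z_{h,i})}\le Ch^2$. If $i\in L$, we use $\abs{R_2}\le b-a$
  on $B_h(x_i)$ and obtain from Lemma~\ref{lem:growth} that
  \[
    \abs{(R_2,z_{h,i})}\le C\lh\,\norm{R_2}_{L^1(\Om)}+(b-a)\norm{z_{h,i}}_{L^1(B_h(x_i))}\le Ch^2\lh.
  \]

  For the last term, we write $(R_3,z_{h,i})=(\pi_h\bar q-\bar q,z_{h,i}-\pi_hz_{h,i})$. We
  use~\eqref{eq:poincare} with the exponents $\infty$ and $1$ on the cells that meet $B_r(x_i)$, and
  with the exponent $2$ on all other cells. This gives
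  \[
    \abs{(R_3,z_{h,i})}\le Ch^2\bigl(\norm{\nabla\bar q}_{L^\infty(B_{2r}(x_i))}
    \norm{\nabla z_{h,i}}_{L^1(\Om)}
    +\norm{\nabla\bar q}\,\norm{\nabla z_{h,i}}_{\Om\setminus B_r(x_i)}\bigr).
  \]
  The norms of $\bar q=P(\tilde y)$ are finite by Lemma~\ref{lem:cut}, and those of $z_{h,i}$ are
  bounded by Proposition~\ref{prop:decay}.
\end{proof}

\begin{theorem}\label{thm:const}
  Let $\Om\subset\R^2$ be a bounded Lipschitz polygon, let $k\ge1$, and let Assumption~\ref{ass:mesh}
  hold. Let $\bar q$ solve~\eqref{eq:problem}, let $\bar q_h$ solve its cellwise constant
  discretization, and let $\hat q_h$ be given by~\eqref{eq:post}. Then, for every target $\xi$,
  \[
    \norm{\bar q-\bar q_h}_{L^2(\Om)}\le Ch\qquad\text{and}\qquad
    \norm{\bar q-\hat q_h}_{L^2(\Om)}\le Ch^2\lh,
  \]
  where $C$ is independent of $h$.
\end{theorem}
\begin{proof}
  Lemma~\ref{lem:cons}, Lemma~\ref{lem:point}(i) with $s=2$, and~\eqref{eq:eps} give
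  $\eps_h+\abs{\sigma}\le Ch^2\lh$. The second estimate thus follows from Lemma~\ref{lem:stab}. For the
  first, we also use Lemma~\ref{lem:cut} and~\eqref{eq:poincare}:
  \[
    \norm{\bar q-\bar q_h}\le\norm{\tilde y-\pi_h\tilde y}+\norm{\pi_h(\tilde y-\tilde y_h)}
    +\norm{q_h^*-\bar q_h}\le C(h+\eps_h+\abs{\sigma})\le Ch.\qedhere
  \]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sharpness of the Estimates}\label{sec:lower}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{The Logarithm for Linear Elements}

For linear elements, the logarithm in pointwise error estimates for the Poisson equation is known to
be necessary~\cite{Hav,And}. We show that it also appears in the $L^2$ error of the control. The mesh
pattern and the finite difference argument in Lemma~\ref{lem:andreev} are taken from
Andreev~\cite{And}, as presented by Kopteva~\cite{Kop}.

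Let $k=1$, and let $\Om$ be the square with vertices $(\pm1,0)$ and $(0,\pm1)$. The coordinate axes
divide it into four triangles. We split each of them into $n^2$ congruent triangles by lines parallel
to its sides, and set $t=1/n$ and $h=\sqrt2\,t$. These meshes are quasi-uniform and nonobtuse, and they
satisfy Assumption~\ref{ass:mesh}. Their nodes are the points of $t\mathbb Z^2\cap\bar\Om$.

All cells are right isosceles triangles with legs parallel to the axes. The origin belongs to four
cells, and every other interior node belongs to six. Hence the hat function $\phi_\eta$ of an interior
node $\eta$ satisfies, for all $v_h\in V_h$,
\begin{equation}\label{eq:five}
  (\nabla v_h,\nabla\phi_\eta)=4v_h(\eta)-\sum_{\abs{\eta'-\eta}=t}v_h(\eta'),\qquad
  (1,\phi_\eta)=\begin{cases}t^2&\text{if }\eta\ne0,\\ \frac23t^2&\text{if }\eta=0,\end{cases}
\end{equation}
where the sum runs over the four neighboring nodes. If $\eta$ is not on an axis, then $\phi_\eta$ is
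symmetric under the reflection through $\eta$. Let $g_h$ solve~\eqref{eq:gh} with $x_0=0$.

\begin{lemma}\label{lem:andreev}
  Let $\bar B_r(0)\subset\Om$. There are $C$ and $h_0>0$ such that, for $h\le h_0$ and all
  $f\in L^2(\Om)$ that equal a constant $m$ on $B_r(0)$,
  \[
    \Bigl|(Sf-S_hf)(0)-\frac m3\,t^2g_h(0)\Bigr|\le Ch^2\norm{f}.
  \]
\end{lemma}
\begin{proof}
  We may assume $\norm{f}=1$, so that $\abs{m}\le C$. Take a cutoff function $\omega$ with $\omega=1$
  on $B_{r/4}(0)$ and $\omega=0$ outside $B_{r/2}(0)$. Set $w_1=\omega Sf$ and $f_1=-\Delta w_1$.
  Interior regularity gives $\norm{w_1}_{C^4(\bar\Om)}\le C$. The function $S(f-f_1)$ vanishes on
  $B_{r/4}(0)$, so its Galerkin error at the origin is at most $Ch^2$ by Lemma~\ref{lem:point}(i).

  For the remaining part, we have
  \[
    (w_1-S_hf_1)(0)=(\nabla i_hw_1,\nabla g_h)-(f_1,g_h)=\sum_\eta\tau_\eta g_h(\eta),\qquad
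    \tau_\eta=(\nabla i_hw_1,\nabla\phi_\eta)-(f_1,\phi_\eta).
  \]
  By~\eqref{eq:five} and Taylor expansion, $\tau_\eta=t^2f_1(\eta)-(f_1,\phi_\eta)+\mathcal O(t^4)$. It
  follows that $\tau_0=\frac m3t^2+\mathcal O(t^4)$, that $\tau_\eta=\mathcal O(t^3)$ at the other
  nodes on the axes, and, by symmetry, that $\tau_\eta=\mathcal O(t^4)$ off the axes. The logarithmic
  bound of Lemma~\ref{lem:growth} gives
  \[
    t\sum_{\eta\ne0\text{ on the axes}}\abs{g_h(\eta)}+t^2\sum_{\eta\ne0}\abs{g_h(\eta)}\le C.
  \]
  Applied at a neighbor of the origin and combined with Lemma~\ref{lem:strip}, it also gives
  $\abs{g_h(0)}\le C\lh$. These bounds prove the lemma.
\end{proof}

\begin{theorem}\label{thm:log}
  On the meshes above, let $k=1$, $N=1$, $x_1=0$, $\xi_1\ne0$, $\alpha>0$, and $a<0<b$. Let $\hat q_h$
  be either the solution of the variational discretization or the post-processed solution of the
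  cellwise constant discretization. Then there is $c>0$ such that, for all sufficiently small $h$,
  \[
    \norm{\bar q-\hat q_h}_{L^2(\Om)}\ge ch^2\lh.
  \]
\end{theorem}
\begin{proof}
  If $\mu_1$ were zero, then $\bar q=P(0)=0$ and $\mu_1=-\xi_1\ne0$, a contradiction. Hence
  $L=\emptyset$, and $\bar q=c_1\ne0$ on the disc $B_r(0)$ of Lemma~\ref{lem:cut}.

  We first apply Lemma~\ref{lem:andreev} to the function $f$ that equals $z_1-z_{h,1}$ outside
  $B_r(0)$ and zero inside. This gives $\eps_h^2=(Sf-S_hf)(0)\le Ch^2\eps_h$, so $\eps_h\le Ch^2$. Next
  we apply it to $f=\bar q$. Together with~\eqref{eq:consvar} or Lemma~\ref{lem:cons}, we obtain
  \[
    \sigma_1=-\frac{c_1}3\,t^2g_h(0)+\mathcal O(h^2).
  \]
  By Lemma~\ref{lem:growth}, $g_h(0)\ge\frac1{2\pi}\lh-C$. Lemma~\ref{lem:stab} now shows that
  $\abs{\nu_1}\ge ch^2\lh$ for small $h$, and that $\nu_1\to0$.

  Since $y$ tends to zero at $\partial\Om$, there is a closed disc $D\subset\Om\setminus B_r(0)$ on
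  which $a<y<b$. Moreover, $\min_Dz_1>0$. In $L^2(D)$, we have $z_{h,1}\to z_1$, $y_h\to y$, and
  $\bar y_h\to y$. For small $h$, there is thus a subset of $D$ of measure at least $\abs{D}/2$ on which
  $y_h$ and $\bar y_h$ take values in $(a,b)$ and $z_{h,1}\ge\frac12\min_Dz_1$. On this subset,
  \[
    \abs{\hat q_h-P(y_h)}=\abs{\bar y_h-y_h}=\alpha^{-1}\abs{\nu_1}z_{h,1}\ge c\abs{\nu_1}.
  \]
  We conclude that
  \[
    \norm{\bar q-\hat q_h}\ge\norm{\hat q_h-P(y_h)}-\norm{P(y_h)-\bar q}\ge c\abs{\nu_1}-C\eps_h
    \ge ch^2\lh-Ch^2.\qedhere
  \]
\end{proof}

\subsection{The Order for Elements of Any Degree}

We return to the general setting. Where the bounds are inactive, the variational discretization
approximates a harmonic function by piecewise polynomials of degree $k$, and this limits its order.

\begin{theorem}\label{thm:order}
  Suppose that $L\ne I$ and that $a<\bar q<b$ at some point of $\Om$. Suppose also that, for each
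  compact set $D\subset\Om$, every cell contained in $D$ contains a disc of radius $c_Dh$, where
  $c_D>0$ is independent of $h$. Then there is $c>0$ such that, for all sufficiently small $h$, the
  solution of the variational discretization satisfies
  \[
    \norm{\bar q-\bar q_h}_{L^2(\Om)}\ge ch^{k+1}.
  \]
\end{theorem}
\begin{proof}
  The function $y$ is analytic and unbounded on the connected set $\Om\setminus\{x_i:i\in I\}$. It is
  therefore not a polynomial on any disc. Hence there are a closed disc $D$ in this set and $\delta>0$
  such that $a+\delta\le y\le b-\delta$ and $\abs{\nabla^{k+1}y}\ge\delta$ on $D$. On $D$, we then have
  \[
    \abs{\bar q-\bar q_h}=\abs{y-P(\bar y_h)}\ge\min(\delta,\abs{y-\bar y_h}).
  \]
  Let $K\subset D$ be a cell, and let $T$ be the Taylor polynomial of $y$ of degree $k+1$ at a point of
  $K$. The polynomial $p=T-\bar y_h|_K$ satisfies $\abs{\nabla^{k+1}p}\ge\delta$. An inverse inequality
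  on the disc inscribed in $K$ gives $\norm{p}_{L^\infty(K)}\ge ch^{k+1}$. After transformation to the
  reference triangle, the gradient of $p$ is bounded by $C\norm{p}_{L^\infty(K)}$. So
  $\abs{p}\ge\frac12\norm{p}_{L^\infty(K)}$ on a subset of $K$ of measure at least $c\abs{K}$. Since
  $\abs{y-T}\le Ch^{k+2}$ on $K$, we obtain
  $\norm{\bar q-\bar q_h}_K^2\ge ch^{2k+2}\abs{K}$ for small $h$. The cells contained in $D$ cover at
  least half of $D$ for small $h$, and summing over them proves the theorem.
\end{proof}

\end{document}
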